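# Which Confidence Weights Make $k$-means Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several variants of $k$-means weight each point by the confidence of its assignment, computed from its distances $a\le b$ to the two nearest centroids. We ask for which weights the centroid movement tends to zero on every data set. We give a complete answer for weights that are non-increasing in $a$ and satisfy two regularity conditions, one at the cluster boundary and one far from the centroids. Exactly two families work: the weights that ignore $b$, and, for $k=2$ only, the margin powers $(b^2-a^2)^q$. The second family converges because it increases a product of two cluster-wise margin norms. Every other weight in the class fails on an open set of data sets and initializations, in a dimension that depends on the weight. The same is true of every non-constant, positive, continuous function of the centroid-based silhouette. Finally, for $k=2$ we construct high-dimensional data on which the K-Sil algorithm, with its adaptive temperature and random initialization, never meets its stopping criterion, with probability arbitrarily close to one.

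## 1 Introduction

Lloyd's algorithm for $k$-means [2] settles on every data set, because both of its steps lower the same objective [3]. This guarantee requires neither separation nor a good initialization. It is also easily lost when the centroid update is modified.

One attractive modification is to trust some points more than others. Each iteration already computes the distance $a$ from a point to its own centroid and the distance $b$ to the nearest rival. Semoglou, Likas and Pavlopoulos [1] asked how such signals can be turned into a principled weighting that keeps the centroid structure of $k$-means. Their algorithm, K-Sil, uses the weight $e^{\tau s}$, where $s=1-a/b$ is a silhouette proxy and $\tau$ is an adaptive temperature. They proved local convergence for well-separated clusters and small temperature, and they observed convergence in all their experiments. This leaves a basic question open:

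*Can a weighting use the rival centroid and still converge on every data set, and if so, which weightings do?*

We answer it with three results.

1. **A rival-dependent weighting that always converges** (Theorem 1). For $k=2$ and every $q>0$, the iteration with weight $(b^2-a^2)^q$ converges to a fixed point on every data set, provided both clusters start with positive weight. Its objective is a product over the two clusters, rather than a sum of pointwise losses.

2. **A classification** (Theorem 2). Under the regularity conditions A.1 and A.2, these are the only convergent weights that depend on $b$. For $k\ge3$ there are none. In particular, $e^{\tau s}$ fails for every $\tau>0$ and every $k\ge2$. The failures survive small perturbations of the data and of the initialization.

3. **Adaptation does not restore the guarantee** (Theorem 3). For $k=2$ and any positive temperature floor, there are data sets on which the full K-Sil algorithm keeps moving forever from nearly all random initializations.

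The counterexamples are worst-case constructions, and we do not bound their size or dimension. They show which guarantees are possible, and they do not conflict with the experiments in [1]. This paper contains no experiments.

## 2 Related work

**Convergence of centroid-based clustering.**
Global guarantees usually start from a sum of pointwise losses and derive a descent method for it. This covers Lloyd's algorithm [3], smoothed and soft variants [4, 6, 7], and robust losses [5]. With hard assignments, the resulting weights depend only on the distance to the assigned centroid. Part (i) of Theorem 1 is this standard argument, included for completeness.

**Silhouette-weighted variants.**
The silhouette [8] enters the instance weights of object-weighted $k$-means [9] and of K-Sil. It can also be optimized directly by medoid swaps [10], which gives up the weighted-mean update. The closest earlier result is Theorem 1 of [1]. It requires centroids five cluster radii apart and a start so close to them that no label ever changes. We know of no earlier global convergence theorem, and no converse, for weights that depend on the rival.

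**Converse results and tools.**
Chen [11] showed that arbitrarily chosen time-varying weights can prevent blurring mean shift from converging. Erwin et al. [12] showed that Kohonen's rule is not the gradient of a single energy. Our question is modeled on the characterization of the cost-sharing rules that always admit an equilibrium [13].

Three ingredients of the proofs are borrowed. The Hölder step in L.1 is the device behind Boyd's $\ell^p$ power method [14]. The passage from ascent to convergence is the Kurdyka–Łojasiewicz argument [16, 18]. The one-dimensional, unweighted case of L.3 is a known property of Student's $t_2$ law [15].

## 3 Methodology

### 3.1 Data and notation

Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, with repetitions allowed, and let $\mu=(\mu_1,\dots,\mu_k)$ be distinct centroids, $k\ge2$. Each point joins the cluster $C_j$ of its nearest centroid, and ties go to the smallest index. We write $a_i\le b_i$ for the two smallest distances from $x_i$ to the centroids, and
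$$u_i=a_i^2,\qquad v_i=b_i^2,\qquad s_i=1-a_i/b_i .$$

### 3.2 Instance weights and centroid update

A *weight* is a function $w(u,v)\ge0$ on $\mathcal D=\{0\le u\le v,\ v>0\}$. The iteration is $\mu_{t+1}=H(\mu_t)$, where
$$H_j(\mu)=\frac{\sum_{i\in C_j}w(u_i,v_i)\,x_i}{\sum_{i\in C_j}w(u_i,v_i)} .\tag{1}$$
A centroid whose cluster has total weight zero stays in place. Each new centroid lies in the convex cell of the old one, so the centroids remain distinct. The same formula defines the update when a measure replaces the data.

### 3.3 Margin powers

For $k=2$, put $D=\|\mu_1-\mu_2\|$ and describe the oriented bisector by
$$h(\mu)=(\theta,p),\qquad \theta=\frac{\mu_1-\mu_2}{D},\qquad p=\Big\langle\theta,\frac{\mu_1+\mu_2}{2}\Big\rangle .$$
The signed margin of $x$ is $m(x)=\langle\theta,x\rangle-p$, and $v-u=2D|m|$. The weight $(v-u)^q$ therefore gives the same update as $|m|^q$.

Throughout, $r=q+1$ and $m_\pm=\max\{\pm m,0\}$. We introduce the objective
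$$J(\theta,p)=\|m_+\|_r\,\|m_-\|_r,\qquad \|m_\pm\|_r^r=\sum_i m_\pm(x_i)^r .\tag{2}$$
Each cluster contributes one factor, whatever its size. For $q=0$, at a fixed point of Lloyd's algorithm, $J$ is $n/4$ times the between-cluster sum of squares.

### 3.4 Temperature parameter

K-Sil [1] computes $\mu_{t+1}$ with the weight $e^{\tau_{t+1}s}$. Let $S_t$ be the average over clusters of the mean of $s_i$ in each cluster at $\mu_t$, and set $S_{-1}=S_0$. The temperature follows
$$\tau_{t+1}=\operatorname{clip}_{[\tau_{\min},\tau_{\max}(t)]}\Big[\tau_t\exp\Big(\eta\max\Big\{-1,\frac{S_t-S_{t-1}}{1-S_{t-1}+\varepsilon_0}\Big\}\Big)\Big],\tag{3}$$
where $\eta,\varepsilon_0>0$ and $\tau_0\ge\tau_{\min}>0$. About the cap we need only that $\tau_{\max}(t)\ge2\log(n/k)$. K-Sil also re-seeds clusters with fewer than three points. No such cluster occurs in our counterexamples.

### 3.5 Convergence and stopping criterion

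As in [1], a run stops when the average movement
$$\Delta_t=\frac1k\sum_{j}\|\mu_{t+1,j}-\mu_{t,j}\|$$
falls below a tolerance. An initialization is *admissible* if every cluster has positive total weight. For the weights considered below, any $k$ distinct data points are admissible.

We call $w$ **convergent for $k$** if $\Delta_t\to0$ in every dimension, on every data set, and from every admissible initialization.

## 4 Theoretical Analysis

This section states the assumptions, lemmas and theorems. All proofs are in Appendix A.

### 4.1 Global convergence

**L.1 (Ascent).** Let $k=2$, $w=(v-u)^q$ with $q>0$, and let $\mu$ be admissible. Use primes for quantities at $\mu'=H(\mu)$. Let $\bar m_+$ and $\bar m_-$ be the distances of $\mu_1'$ and $\mu_2'$ from the old bisector, and set
$$e^2=1-\langle\theta,\theta'\rangle^2+\Big(\frac{\bar m_+-\bar m_-}{D'}\Big)^2,\qquad e\ge0 .$$
Then $e<1$ and $J'\ge J/(1-e^2)$. Moreover, $e=0$ exactly when the bisector is unchanged. The same holds for a compactly supported measure in place of the data.

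**Theorem 1 (Global convergence).**

**(i)** If $w=\varphi(u)$, with $\varphi$ positive, continuous and non-increasing on $[0,\infty)$, then $w$ is convergent for every $k$.

**(ii)** Let $k=2$ and $w=(b^2-a^2)^q$ with $q>0$. On every data set and from every admissible initialization, $J$ is non-decreasing and $\mu_t$ converges to a fixed point of $H$. If the initial centroids are two distinct data points, the quantities $e_t$ of L.1 satisfy
$$\sum_{t\ge0}e_t^2\le\frac{2\log n}{q+1}+2\log\frac{\operatorname{diam}\mathcal X}{\|\mu_{0,1}-\mu_{0,2}\|}.\tag{4}$$

### 4.2 Classification of convergent weights

**A.1 (Behavior at the boundary).** There are $q\ge0$ and a positive continuous function $g$ on $\mathcal D$ with $w(u,v)=(v-u)^qg(u,v)$. For $q=0$ this means $w=g$.

**A.2 (Behavior far from the centroids).** There is a positive continuous function $\psi$ on $[0,\infty)$ such that, uniformly for bounded $0\le u\le v$,
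$$\frac{g(R+u,R+v)}{g(R,R)}\longrightarrow\psi(v-u)\qquad(R\to\infty).$$

These assumptions hold for:

- every positive continuous function of $s$, including $e^{\tau s}$;
- the weights $s^q$, $e^{\tau s}-1$, $(b-a)^q$ and $(b^2-a^2)^q$, which vanish at the boundary;
- every positive continuous function of $b^2-a^2$, such as the logistic posterior;
- the two ablations in [1], $e^{\tau b}$ and $e^{\tau/(a+\varepsilon_0)}$.

The main counterexample starts from a distribution for which every bisector is stationary. A small added mass, the *probe*, makes the bisector drift. By adjusting the remaining mass, the *bulk*, we can add essentially any gradient field to this drift. If the drift of the probe is not itself a gradient, this freedom removes all equilibria from an attracting region. A second, rotationally symmetric construction handles the weights that pass this test.

**Traps and heights.** A *trap* for a map $F$ is a non-empty compact set $K$ of configurations of distinct centroids such that $F$ is continuous on $K$, has no fixed point in $K$, and satisfies $F(K)\subset\operatorname{int}K$. By compactness, $K$ is then a trap for every continuous map that is uniformly close enough to $F$ on $K$.

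We temporarily let a point $y\in\mathbb R^d$ carry a *height* $R\ge0$, which is added to its squared distance from every centroid. A finite, compactly supported measure $\Pi$ on pairs $(y,R)$ defines an update $H^\Pi$ by taking weighted means of $y$. We call $\Pi$ *regular on $K$* if, for every $\mu\in K$, all clusters have positive weight and, when $q=0$, almost every point has a unique nearest centroid. In that case $H^\Pi$ is continuous on $K$.

**L.2 (Finite realization).** Assume A.1. Suppose that $\Pi$ is regular on a trap $K$ for $H^\Pi$ with $k_0\ge2$ centroids. Then for every $k\ge k_0$ the following holds.

> **(F)** For some $n$, $d$ and $c>0$, there are a non-empty open set of data sets in $(\mathbb R^d)^n$ and a non-empty open set of admissible initializations such that every resulting run has $\Delta_t\ge c$ for all $t$. All clusters keep at least three points.

**A neutral distribution.** In L.3–L.6 we take $k=d=2$ and $q\ge0$. We give a bisector the coordinates $(\phi,\sigma)\in\mathbb T\times\mathbb R$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and
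$$\theta=(\cos\phi,\sin\phi),\qquad\theta^\perp=(-\sin\phi,\cos\phi),\qquad p=\sinh\sigma .$$
Gradients and line integrals refer to the flat metric in these coordinates. Define
$$\iota(\phi,\sigma)=(e^\sigma\theta,\,-e^{-\sigma}\theta),\qquad z=z_y(\phi,\sigma)=e^\sigma m_+(y)+e^{-\sigma}m_-(y).$$
The pair $\iota(\phi,\sigma)$ has bisector $(\phi,\sigma)$ and $D=2\cosh\sigma$. In integrals, $C_j$ denotes the half-plane of centroid $j$.

**L.3 (Every bisector is stationary).** For a suitable constant $c_q>0$, the Student density $P_q(y)=c_q(1+\|y\|^2)^{-r-1}$ satisfies
$$\int m_\pm^r\,P_q\,dy=\tfrac12e^{\mp r\sigma}.$$
The integrals of $|m|^qP_q$ over $C_1$ and $C_2$ are $e^{-r\sigma}/(2\cosh\sigma)$ and $e^{r\sigma}/(2\cosh\sigma)$. With the weight $|m|^q$, the update for $P_q$ is $\iota\circ h$.

Given continuous functions $N_j(\mu)\in\mathbb R^2$ and $M_j(\mu)\in\mathbb R$, consider the perturbed update
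$$F^\epsilon_j(\mu)=\frac{\int_{C_j}|m|^q\,y\,P_q\,dy+\epsilon N_j(\mu)}{\int_{C_j}|m|^q\,P_q\,dy+\epsilon M_j(\mu)} .\tag{5}$$
With $E_j=N_j-M_j\mu_j$ evaluated at $\mu=\iota(\phi,\sigma)$, its *drift* is
$$V=e^{r\sigma}\big(\langle E_1,\theta^\perp\rangle,\langle E_1,\theta\rangle\big)+e^{-r\sigma}\big(-\langle E_2,\theta^\perp\rangle,\langle E_2,\theta\rangle\big).\tag{6}$$
A *band* is a set $\mathcal B=\mathbb T\times[\sigma_0,\sigma_1]$ with $0<\sigma_0<\sigma_1$. A continuous vector field *circulates* on $\mathcal B$ if it has no zero there and points strictly inward on both edges.

**L.4 (From drift to trap).** If $V$ circulates on $\mathcal B$, then for all small $\epsilon>0$ the set
$$K_\epsilon=\{\mu:\ h(\mu)\in\mathcal B,\ \|\mu-\iota(h(\mu))\|\le\sqrt\epsilon\}$$
is a trap for $F^\epsilon$. This holds uniformly if $(N,M)$ depends continuously on a parameter in a compact set. If $(N,M)$ comes from adding a signed density $\nu$ with weights $|m|^qG(y,\mu)$, then
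$$V=\int G\,z^q\,\nabla z\;\nu\,dy.\tag{7}$$

Let $\mathcal S_0$ be the space of real Schwartz functions on $\mathbb R^2$ whose Fourier transforms vanish near the origin. For $\rho\in\mathcal S_0$ put $U_\rho=\frac1r\int z^r\rho\,dy$. By (7), adding $\rho$ with $G=1$ adds $\nabla U_\rho$ to the drift. Since $P_q$ has polynomial tails, $P_q+\epsilon\rho>0$ for small $\epsilon$.

**L.5 (Gradients are available).** For every band $\mathcal B$, the functions $U_\rho$ are dense in $C^1(\mathcal B)$.

**L.6 (Removing equilibria).** Let $V$ be a continuous vector field on $\mathbb T\times(0,\infty)$.

(i) If $V$ has a non-zero line integral around some contractible, piecewise smooth loop, then there are a smooth $\gamma:\mathbb T\to(0,\infty)$ and $f\in C^1(\mathbb T)$ such that
$$f'(\phi)+\big\langle V(\phi,\gamma(\phi)),(1,\gamma'(\phi))\big\rangle\ne0\quad\text{for all }\phi.\tag{8}$$

(ii) If (8) holds and a band $\mathcal B$ contains the graph of $\gamma$ in its interior, then $V+\nabla U_\rho$ circulates on $\mathcal B$ for some $\rho\in\mathcal S_0$. One $\rho$ serves any family of fields that is compact in $C(\mathcal B)$ and satisfies (8) with the same $\gamma$ and $f$.

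**L.7 (A stable circle of fixed points).** Let $q>0$. On $\mathbb C^2\times\mathbb R$ consider the rotations
$$\mathsf R_\alpha(y_1,y_2,y_3)=(e^{i\alpha}y_1,e^{2i\alpha}y_2,y_3).$$
Let $F$ be the two-centroid update with weight $(v-u)^q$ for the uniform measure on the orbit of $(1,\beta,0)$. There are $\kappa\in(0,1)$ and $\lambda>0$ such that, for all small $\beta>0$, the rotations of
$$\mu^\star=\big((\kappa,\beta\lambda,0),\,(-\kappa,\beta\lambda,0)\big)$$
form a circle of fixed points. This circle has arbitrarily small compact neighborhoods $K$ with $F(K)\subset\operatorname{int}K$.

**Theorem 2 (Classification).** Let $k\ge2$ and let $w$ satisfy A.1 and A.2. Then the failure **(F)** occurs unless

**(a)** $w$ depends on $a$ alone, or

**(b)** $k=2$ and $w$ is a constant multiple of $(b^2-a^2)^q$ with $q>0$.

Consequently, if $w$ is also non-increasing in $a$, then $w$ is convergent for $k$ **if and only if** (a) or (b) holds.

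Among the three weights compared in [1], taken at a fixed temperature, only the compactness ablation $e^{\tau/(a+\varepsilon_0)}$ is therefore convergent. The exception (b) is also rigid. For $k=2$ the weight $b^2-a^2$ is convergent, while $b-a$, $(b^2-a^2)/b^2$ and $\tanh(b^2-a^2)$ are not.

### 4.3 Adaptive temperature

Theorem 2 does not settle K-Sil itself, since rule (3) could move to a temperature at which a given counterexample has a fixed point. The next result uses one trap for all the temperatures that a run can reach.

**Theorem 3 (Non-convergence of K-Sil).** Let $k=2$. Fix $\tau_0\ge\tau_{\min}>0$, $\eta>0$, $\varepsilon_0>0$, a tolerance $\mathrm{tol}>0$ and $\delta\in(0,1)$. For some $n$ and $d$ there is a non-empty open set of data sets in $(\mathbb R^d)^n$ with the following property. Start K-Sil at two data points chosen uniformly at random, and run it without an iteration cap. Then, with probability at least $1-\delta$, no cluster is ever re-seeded and $\Delta_t\ge\mathrm{tol}$ for all $t$.

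The proof gives a positive lower bound on $\Delta_t$. The prescribed tolerance is then reached by rescaling the data.

### 4.4 Computational complexity

A margin-power step costs $O(nd)$, as does a step of ordinary 2-means. Let $B$ be the right-hand side of (4), which does not depend on $d$. From two distinct data points, one of the first $\lfloor B/\delta^2\rfloor+1$ steps has $e_t<\delta$. For $k>2$ the rule can be applied by repeated bisection, and Theorem 1 then covers each split.

## 5 Conclusion

Confidence weighting can coexist with a global convergence guarantee. Within the class A.1–A.2, however, the rival distance may enter only through a power of $b^2-a^2$, and only for two clusters. Silhouette weights do not have this form, and the adaptive temperature of K-Sil does not compensate.

A guarantee for three or more clusters therefore needs assumptions on the data or a rule outside this class. Natural candidates are weights that use all centroid distances and updates that also move the rival. The smallest dimension in which silhouette weights fail at every temperature, and the statistical behavior of the objective (2), remain to be determined.

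## References

[1] A. Semoglou, A. Likas, J. Pavlopoulos. Silhouette-driven instance-weighted $k$-means. arXiv:2506.12878, 2025.

[2] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inf. Theory* 28, 1982.

[3] S. Z. Selim, M. A. Ismail. K-means-type algorithms: a generalized convergence theorem and characterization of local optimality. *IEEE Trans. Pattern Anal. Mach. Intell.* 6, 1984.

[4] M. Teboulle. A unified continuous optimization framework for center-based clustering methods. *J. Mach. Learn. Res.* 8, 2007.

[5] A. Armacki, D. Bajovic, D. Jakovetic, S. Kar. Gradient based clustering. arXiv:2202.00720, 2022.

[6] G. Hamerly, C. Elkan. Alternatives to the k-means algorithm that find better clusterings. *CIKM*, 2002.

[7] J. Xu, K. Lange. Power k-means clustering. *ICML*, 2019.

[8] P. J. Rousseeuw. Silhouettes: a graphical aid to the interpretation and validation of cluster analysis. *J. Comput. Appl. Math.* 20, 1987.

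[9] A. Gondeau, Z. Aouabed, M. Hijri, P. Peres-Neto, V. Makarenkov. Object weighting: a new clustering approach to deal with outliers and cluster overlap in computational biology. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 18, 2021.

[10] L. Lenssen, E. Schubert. Medoid Silhouette clustering with automatic cluster number selection. arXiv:2309.03751, 2023.

[11] T.-L. Chen. On the convergence and consistency of the blurring mean-shift process. arXiv:1305.1040, 2013.

[12] E. Erwin, K. Obermayer, K. Schulten. Self-organizing maps: ordering, convergence properties and energy functions. *Biol. Cybern.* 67, 1992.

[13] R. Gopalakrishnan, J. R. Marden, A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Math. Oper. Res.* 39, 2014.

[14] D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.* 9, 1974.

[15] V. B. Nevzorov, N. Balakrishnan, M. Ahsanullah. Simple characterizations of Student's $t_2$-distribution. *The Statistician* 52, 2003.

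[16] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[18] H. Attouch, J. Bolte, P. Redont, A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. *Math. Oper. Res.* 35, 2010.

## Appendix A Theoretical results

### Proof of L.1 (Ascent)

The centroid $\mu_1'$ is the mean of the data under the weights $m_+^q$. Both $m$ and $m'$ are affine, so
$$\sum_i m_+^q\,m=\bar m_+\sum_i m_+^q,\qquad \sum_i m_+^q\,m'=\frac{D'}2\sum_i m_+^q .$$
The first left-hand side is $\|m_+\|_r^r>0$. By Hölder's inequality, the second is at most $\|m_+\|_r^q\|m'_+\|_r$. Hence $\|m'_+\|_r\ge\|m_+\|_r\,D'/(2\bar m_+)$. The same argument on the other side gives
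$$J'\ge J\,\frac{D'^2}{4\bar m_+\bar m_-}.$$
Since $\bar m_++\bar m_-=D'\langle\theta,\theta'\rangle>0$, we have
$$0<4\bar m_+\bar m_-=(\bar m_++\bar m_-)^2-(\bar m_+-\bar m_-)^2=D'^2(1-e^2).$$
Finally, $e=0$ says that $\theta'=\theta$ and that the new midpoint lies on the old bisector. ∎

### Proof of Theorem 1

**(i)** Let $E(\mu)=\sum_i\int_0^{u_i}\varphi$. The primitive of $\varphi$ is increasing and concave, so
$$E(\mu')-E(\mu)\le\sum_j\sum_{i\in C_j}\varphi(u_i)\big(\|x_i-\mu_j'\|^2-u_i\big)=-\sum_j\Big(\sum_{i\in C_j}\varphi(u_i)\Big)\|\mu_j'-\mu_j\|^2 .$$
The centroids stay in a bounded set, so the weights are bounded below. Centroids of empty clusters do not move. Since $E\ge0$, we obtain $\sum_t\Delta_t^2<\infty$.

**(ii)** By L.1, all iterates are admissible and $\log J_{t+1}-\log J_t\ge e_t^2$. Over the data, $\max m_++\max m_-\le\operatorname{diam}\mathcal X$. Therefore
$$J_0\le J_t\le n^{2/r}\max m_+\max m_-\le n^{2/r}(\operatorname{diam}\mathcal X)^2/4 .$$
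A start at two data points has $J_0\ge\|\mu_{0,1}-\mu_{0,2}\|^2/4$, which proves (4).

The same display bounds $\max m_\pm$ from below along any run. Since $\bar m_\pm\ge\max m_\pm/n$, the quantities $\bar m_\pm$ and $D'$ stay in a compact subset of $(0,\infty)$. Constants below may depend on the run.

The angle between $\theta$ and $\theta'$ is acute, so $\|\theta'-\theta\|\le\sqrt2\,e$. Also
$$p'-p=\big\langle\theta'-\theta,(\mu_1'+\mu_2')/2\big\rangle+(\bar m_+-\bar m_-)/2 .$$
Writing $h_t=h(\mu_t)$, we get $\|h_{t+1}-h_t\|\le Ce_t$.

Extend (2) to non-unit $\theta$, and put $\Phi=\log J-2\log\|\theta\|$ on the open set where $J>0$. This function is $C^1$, and at unit $\theta$
$$\partial_p\Phi=\frac1{\bar m_-}-\frac1{\bar m_+},\qquad\nabla_\theta\Phi=\frac{\mu_1'}{\bar m_+}-\frac{\mu_2'}{\bar m_-}-2\theta .\tag{9}$$
Since $\bar m_\pm=D'/2+O(e)$ and $\mu'_1-\mu'_2=D'\theta'$, this gives $\|\nabla\Phi(h_t)\|\le Ce_t$.

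We use Kurdyka's inequality ([16], with the concave form in [18]). It states that if $f>0$ is $C^1$ on a bounded open set and definable in an o-minimal structure, then there are $\delta>0$ and a positive, increasing, concave $C^1$ function $\Psi$ on $(0,\delta)$ with $\Psi'(f)\|\nabla f\|\ge1$ wherever $f<\delta$. The function $\Phi$ is definable in the real exponential field, which is o-minimal [17].

Let $\Phi_\infty=\lim_t\Phi(h_t)$. If this value is reached at a finite time, then $e_t=0$ from then on. Otherwise apply the inequality to $f=\Phi_\infty-\Phi$, on the part of a large open ball where $J>0$ and $f>0$. With $f_t=f(h_t)$, for all large $t$,
$$\Psi(f_t)-\Psi(f_{t+1})\ge\Psi'(f_t)\,e_t^2\ge e_t/C .$$
In both cases $\sum_te_t<\infty$, so $h_t$ converges to a hyperplane with $J>0$. Because $q>0$, the pair $\mu_{t+1}$ is a continuous function of $h_t$. Hence $\mu_t$ converges to a pair of distinct centroids, and this pair is fixed by $H$. ∎

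### Proof of L.2 (Finite realization)

First add $k-k_0$ atoms of height zero, far from each other, from the support of $\Pi$ and from the centroids in $K$. Let one new centroid range over the closed unit ball around each atom. Every old point keeps its two nearest centroids, and each new centroid is sent to its atom. The product of $K$ with these balls is a trap on which the new measure is regular. We may therefore assume $k=k_0$.

Normalize $\Pi$ to have mass one. Choose finite multisets in its support, indexed by $\ell$, whose empirical measures converge weakly to $\Pi$. Replace each pair $(y,R)$ in the $\ell$-th multiset by the $2\ell$ ordinary points
$$(y,\pm\sqrt R\,\mathbf e_l)\in\mathbb R^d\times\mathbb R^\ell,\qquad l=1,\dots,\ell ,$$
and move each of them arbitrarily by less than $1/\ell$. This gives an open set of data sets. Let
$$\widehat K_\ell=\big\{((\mu_j,\zeta_j))_{j\le k}:\ \mu\in K,\ \|\zeta_j\|\le\ell^{-1/4}\big\}.$$
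On $\widehat K_\ell$ the true squared distances equal $\|y-\mu_j\|^2+R+o(1)$, uniformly as $\ell\to\infty$. The pairs $(u,v)$ stay in a compact subset of $\mathcal D$, so the weights are bounded.

Take any sequence of such data sets and configurations along which $\ell\to\infty$ and the component $\mu$ converges. The weight that a point gives to centroid $j$ is a continuous function of its squared distances, except at ties when $q=0$. By regularity, these ties have limiting measure zero. Weak convergence therefore applies to the numerator and denominator of (1), each divided by $n$.

Since the sequence was arbitrary and $K$ is compact, two conclusions hold uniformly on $\widehat K_\ell$. The first block of the update is $H^\Pi(\mu)+o(1)$. The total weight of each cluster, and hence its size, is at least a constant multiple of $n$.

Before the perturbation, each coordinate of the second block is non-zero for at most a fraction $1/\ell$ of the data. Its weighted mean is thus $O(1/\ell)$. The second block of each new centroid has norm $O(\ell^{-1/2})+1/\ell$, which is below $\ell^{-1/4}$ for large $\ell$.

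For large $\ell$, the update therefore maps $\widehat K_\ell$ into itself. It moves every configuration by at least $\frac12\min_K\|H^\Pi(\mu)-\mu\|>0$. The set $\widehat K_\ell$ has non-empty interior, which proves (F). ∎

### Proof of L.3 (Every bisector is stationary)

Every one-dimensional marginal of $P_q$ is proportional to $(1+x^2)^{-r-1/2}$. Put $A_j=\int_{m>0}m^jP_q\,dy$ for $j\in\{q,r\}$, and substitute $x=p+e^\xi\cosh\sigma$. Then
$$1+x^2=2e^\xi\cosh^2\!\sigma\,(\cosh\xi+\tanh\sigma),$$
and so
$$A_j=C(\sigma)\cosh^j\!\sigma\int_{\mathbb R}e^{(j-r+1/2)\xi}(\cosh\xi+\tanh\sigma)^{-r-1/2}\,d\xi ,$$
with $C(\sigma)$ independent of $j$. The change $\xi\to-\xi$ shows that the integrals for $j=r$ and $j=q$ agree. Hence $A_r=A_q\cosh\sigma$.

Since $dA_r/dp=-rA_q$, it follows that $dA_r/d\sigma=-rA_r$. We choose $c_q$ so that $A_r=\frac12e^{-r\sigma}$. By reflection symmetry, the weighted mean of $C_1$ is parallel to $\theta$. It equals $(p+A_r/A_q)\theta=e^\sigma\theta$. Reversing the orientation gives the statements for $C_2$. ∎

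### Proof of L.4 (From drift to trap)

By L.3, $F^\epsilon=\iota\circ h+\epsilon\,\Xi+O(\epsilon^2)$ uniformly near $\iota(\mathcal B)$, with $\Xi$ continuous. At $\iota(\phi,\sigma)$ we have $\Xi=(De^{r\sigma}E_1,De^{-r\sigma}E_2)$. The midpoint of this pair is parallel to $\theta$, so the differential of $h$ there is
$$d\phi=\frac{\langle d\mu_1-d\mu_2,\theta^\perp\rangle}{D},\qquad d\sigma=\frac{dp}{\cosh\sigma}=\frac{\langle d\mu_1+d\mu_2,\theta\rangle}{D}.$$
Consequently, uniformly for $\mu\in K_\epsilon$ and in any compact parameter set,
$$h(F^\epsilon(\mu))=h(\mu)+\epsilon V(h(\mu))+o(\epsilon),\qquad \|F^\epsilon(\mu)-\iota(h(F^\epsilon(\mu)))\|=O(\epsilon).$$
Since $V$ has no zero, there is no fixed point in $K_\epsilon$. Since $V$ points inward, the new bisector lies in the interior of $\mathcal B$. Together with the second estimate, this gives $F^\epsilon(K_\epsilon)\subset\operatorname{int}K_\epsilon$.

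For (7), insert $E_j=\int_{C_j}|m|^qG\,(y-\mu_j)\,\nu\,dy$ into (6) and use
$$\nabla z=\begin{cases}e^\sigma\big(\langle y-\mu_1,\theta^\perp\rangle,\langle y-\mu_1,\theta\rangle\big),&m>0,\\ e^{-\sigma}\big(-\langle y-\mu_2,\theta^\perp\rangle,\langle y-\mu_2,\theta\rangle\big),&m<0.\end{cases}$$
∎

### Proof of L.5 (Gradients are available)

We may use complex $\rho$ and take real parts at the end. Fix $l\in\mathbb Z$ and $\chi\in C_c^\infty(0,\infty)$. Define $\rho$ by $\hat\rho(\omega\theta)=e^{il\phi}\chi(\omega)$ for $\omega>0$. By Fourier inversion, the marginal of $\rho$ in direction $\theta$ is a constant multiple of
$$e^{il\phi}\int_0^\infty\chi(\omega)\big(e^{i\omega x}+(-1)^le^{-i\omega x}\big)\,d\omega .$$
Put $\zeta=e^{i\pi(r+1)/2}$. Uniformly for $\omega$ in the support of $\chi$,
$$\lim_{\delta\downarrow0}\int_0^\infty x^re^{-\delta x\pm i\omega x}\,dx=\Gamma(r+1)\,\omega^{-r-1}\zeta^{\pm1}.$$
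Since $z^r=e^{r\sigma}m_+^r+e^{-r\sigma}m_-^r$, the function $U_\rho$ is a non-zero constant times $\int\chi(\omega)\omega^{-r-1}\Theta_\omega\,d\omega$, where
$$\Theta_\omega=e^{il\phi}\big(Ge^{i\omega p}+(-1)^l\,\overline Ge^{-i\omega p}\big),\qquad G=\zeta e^{r\sigma}+\bar\zeta e^{-r\sigma}.$$

The map $\omega\mapsto\Theta_\omega$ is smooth from $\mathbb R$ into $C^1(\mathcal B)$. The closure of the space $\{U_\rho\}$ therefore contains every $\Theta_\omega$ with $\omega>0$. It also contains their derivatives in $\omega$, and the limits of these at $\omega=0$. Up to non-zero constants, the limits are
$$e^{il\phi}p^j\big(G+(-1)^{l+j}\,\overline G\big),\qquad j=0,1,2,\dots$$

At least one of the functions $G+\overline G=4\operatorname{Re}\zeta\,\cosh r\sigma$ and $G-\overline G=4i\operatorname{Im}\zeta\,\sinh r\sigma$ has no zero on $\mathcal B$. Also $p>0$ on $\mathcal B$. So the closure contains $e^{il\phi}$, times a fixed non-vanishing smooth function of $\sigma$, times any polynomial in $p^2$.

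As $p^2$ is a smooth coordinate on $[\sigma_0,\sigma_1]$, the Weierstrass theorem gives all functions $e^{il\phi}f(\sigma)$ with $f\in C^1$. These span a dense subspace of $C^1(\mathcal B)$. ∎

### Proof of L.6 (Removing equilibria)

**(i)** Suppose that $V$ has line integral zero along the graph of every smooth $\gamma$. Translates of graphs are graphs, so every mollification of $V$ has the same property on its domain. Green's theorem, applied between two nearby graphs, shows that each mollification has zero curl. Its integral around the given loop then vanishes, and so does that of $V$ in the limit. This is a contradiction.

Thus, for some $\gamma$, the second term in (8) has a non-zero mean $c$ over $\mathbb T$. Choose $f$ so that the left-hand side of (8) is identically $c$.

**(ii)** Choose a smooth $\chi$ on $\mathcal B$ with $\partial_\sigma\chi>0$ that equals $-1$, $0$ and $1$ on the lower edge, the graph and the upper edge. Fractional-linear interpolation in $\sigma$ gives such a function. The field $T=(1,-\partial_\phi\chi/\partial_\sigma\chi)$ is orthogonal to $\nabla\chi$ and equals $(1,\gamma')$ on the graph.

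Let $U=f(\phi)-\Lambda\chi^2$. Then $\langle V+\nabla U,T\rangle=\langle V,T\rangle+f'$ does not depend on $\Lambda$. By (8), it is bounded away from zero on $\{|\chi|\le\delta\}$ for some $\delta\in(0,1)$. On $\{|\chi|\ge\delta\}$, for large $\Lambda$,
$$\chi\,\langle V+\nabla U,\nabla\chi\rangle=O(1)-2\Lambda\chi^2\|\nabla\chi\|^2\le-1 .$$
So $V+\nabla U$ has no zero and points strictly inward on both edges. All bounds are uniform over a compact family. They persist, with slightly weaker constants, when $U$ is replaced by a $C^1$-close $U_\rho$ from L.5. ∎

### Proof of L.7 (A stable circle of fixed points)

Put $I_j=\int_{-\pi/2}^{\pi/2}\cos^j\alpha\,d\alpha$. For the hyperplane with $\theta=(1,0,0)$ and $p=0$, the margin along the orbit is $\cos\alpha$. The two weighted means form the pair $\mu^\star$, with
$$\kappa=I_r/I_q<1,\qquad\lambda=2I_{q+2}/I_q-1=q/(q+2).$$
This pair has the given hyperplane as its bisector, so it is fixed. Let $\Gamma$ be the circle of rotations of this hyperplane.

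Consider $\Phi=\log J$ as a function of the hyperplane and of $\beta$. Near $\Gamma\times\{0\}$, the margin has two simple zeros along the orbit. Using the margin as integration variable near these zeros shows that $\Phi$ is smooth.

The function $\Phi$ is rotation invariant. It is also even in the variables $(\theta_2,\theta_3,p)$ normal to $\Gamma$, as one sees by applying $\mathsf R_\pi$ and reversing the orientation. Hence $\Gamma$ consists of critical points. At $\beta=0$, up to an additive constant,
$$\Phi=\log(1-|\theta_2|^2-\theta_3^2)+\frac1r\log A\Big(\frac p{|\theta_1|}\Big)+\frac1r\log A\Big(\frac{-p}{|\theta_1|}\Big),$$
where $A(x)=\int_{\mathbb T}(\cos\alpha-x)_+^r\,d\alpha$. The identity $qI_{q-1}=rI_r$ gives
$$(\log A)''(0)=\frac{rqI_{q-1}}{I_r}-\frac{r^2I_q^2}{I_r^2}=r^2(1-\kappa^{-2})<0 .$$
So the Hessian normal to $\Gamma$ is negative definite at $\beta=0$, and hence for small $\beta$.

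Fix such a $\beta$. In a small closed tube around $\Gamma$, the points of $\Gamma$ are the only critical points and the only maximizers of $\Phi$. The subsets $\mathcal N_\delta=\{\Phi\ge\max\Phi-\delta\}$ of this tube shrink to $\Gamma$ as $\delta\to0$.

The hyperplane update is continuous and fixes $\Gamma$. By (9), fixed hyperplanes are critical points. Hence, by L.1, the update strictly increases $\Phi$ at all other points of the tube. It therefore maps $\mathcal N_\delta$ into its interior for small $\delta$.

Given a small $\delta'>0$, let $K$ consist of the configurations within $\delta'$ of the rotations of $\mu^\star$ whose bisector lies in $\mathcal N_\delta$. Since $F(\mu)$ depends only on $h(\mu)$, we have $F(K)\subset\operatorname{int}K$ once $\delta$ is small enough. ∎

### Proof of Theorem 2

The equivalence follows from the first assertion and Theorem 1. By L.2, it suffices to find a trap and a regular measure with at most $k$ centroids. Rescaling the data by $L$ replaces $g$ by $g(L^2\,\cdot\,,L^2\,\cdot\,)$, up to a constant, and preserves A.1 and A.2. Note that $\psi(0)=1$.

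**Case 1: $g$ depends on $v$, and $\psi\equiv1$.**

By continuity, there are $0<u_0<v_0$ such that $g(u_0,\cdot)$ is not constant on any neighborhood of $v_0$. After rescaling, $\sqrt{v_0}=2\cosh1$, which is the distance between the centroids $\iota(0,1)$. Choose $y_0$ off the line through these centroids, at squared distances $u_0$ and $v_0$ from them.

For $(\phi,\sigma)$ near $(0,1)$, the function $z=z_{y_0}$ is positive and $\partial_\phi z\ne0$. So $(z,\sigma)$ are local coordinates. With $C=1+\|y_0\|^2$, the squared distances from $y_0$ to the centroids $\iota(\phi,\sigma)$ are
$$u=C-2z,\qquad v=C+2ze^{-2\sigma}.$$
The line integral of the integrand in (7), with $G=g$ and $y=y_0$, is therefore the integral of the form
$$g\big(C-2z,\ C+2ze^{-2\sigma}\big)\,z^q\,dz .\tag{10}$$
At $z=z_{y_0}(0,1)$, its coefficient takes different values at two points $\sigma',\sigma''$ close to $1$. The integral around a rectangle with sides at $\sigma'$ and $\sigma''$, thin enough in $z$, is then non-zero.

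Let $Q$ be a smooth probability density concentrated near $y_0$. The continuous field $V=\int g\,z^q\nabla z\,Q\,dy$ still has a non-zero integral around this rectangle. By L.6, there are a band $\mathcal B$ and $\rho\in\mathcal S_0$ such that $V+\nabla U_\rho$ circulates on $\mathcal B$.

Let $F^\epsilon$ be the map (5) obtained by adding $\rho$ with weights $|m|^q$ and $Q$ with weights $|m|^qg$. Fix $\epsilon$ so small that $P_q+\epsilon\rho>0$ and that $K_\epsilon$ is a trap, as L.4 allows. Define $\Pi$ as the sum of:

- the probe $\epsilon Q$, at height zero;
- the bulk $(P_q+\epsilon\rho)/g(R,R)$, restricted to a disc and placed at height $R$.

The common factor $(2D)^q$ cancels in the update. Choose the disc large, and then $R$ large. By A.2, $H^\Pi$ is then as close to $F^\epsilon$ on $K_\epsilon$ as we wish, so $K_\epsilon$ is a trap for $H^\Pi$. The measure is regular there, because its planar marginal has a density and both cluster weights are positive.

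**Case 2: $\psi$ is not constant.**

Now the probe is placed far away. For a smooth, compactly supported probability density $Q$, take
$$N_1=\int_{\langle y,\theta\rangle>0}|\langle y,\theta\rangle|^q\,\psi\big(2D|\langle y,\theta\rangle|\big)\,y\,Q\,dy ,$$
let $N_2$ be the same integral over $\langle y,\theta\rangle<0$, and let $M_1=M_2=0$. Put $\tilde z=e^\sigma\langle y,\theta\rangle$. By (6), a point $y$ with $\tilde z>0$ contributes the form
$$\psi\big(2\tilde z(1+e^{-2\sigma})\big)\,\tilde z^q\,d\tilde z$$
to line integrals of the drift.

Choose $y_0$ so that, at $(\phi,\sigma)=(0,1)$, we have $\langle y_0,\theta^\perp\rangle\ne0$ and the argument of $\psi$ is a positive number near which $\psi$ is not constant. Concentrate $Q$ near $y_0$. The rectangle argument of Case 1, followed by L.6 and L.4, gives $\rho$, $\epsilon$ and a trap $K_\epsilon$ for the corresponding map $F^\epsilon$.

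To realize this map, restrict $P_q+\epsilon\rho$ to a large disc and push it forward by $y\mapsto Ly$. Add the push-forward of $\epsilon L^{2r}Q$ by $y\mapsto y/L$. Place all this mass at height $R$, and measure the centroids in units of $L$.

As $R\to\infty$, A.2 makes the weights proportional to $|m|^q\psi(2L^2D|m|)$. Now let $L\to0$. On the bulk, these weights tend to $|m|^q$. A probe point lies at $y/L^2$ in our units. Its contribution to the numerator of its cluster is
$$\epsilon\,|\langle y,\theta\rangle-L^2p|^q\ \psi\big(2D|\langle y,\theta\rangle-L^2p|\big)\,y ,$$
and its contribution to the denominator is $O(L^2)$. Choosing the disc large, then $L$ small, then $R$ large, we approximate $F^\epsilon$ uniformly on $K_\epsilon$ by the update of a regular measure.

**Common setting for the remaining cases.**

It remains to treat $g=\varphi(u)$. Taking $u=0$ in A.2 gives $\psi\equiv1$. If $q=0$, then (a) holds, so let $q>0$.

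Take the measure of L.7 as the bulk, with $\beta>0$ small and $2\beta\lambda<\kappa$, and give it the weight $(v-u)^q$. Add a probe of mass $\epsilon$, uniform on the orbit
$$x(\alpha)=(e^{i\alpha},-ie^{2i\alpha},\xi),$$
where $\xi\in\mathbb R$ is chosen below. Let $W_j(\alpha)$ be the weight that $x(\alpha)$ gives to centroid $j$. It is specified in each case, and it is continuous in the centroids because $q>0$. Call the resulting update $F^\epsilon$, and let $\theta$ and $m$ refer to centroids 1 and 2.

Let $\mathsf A$ be the skew-symmetric generator of the rotations $\mathsf R_\alpha$. Along any orbit, $\langle\theta,\mathsf Ax\rangle=dm/d\alpha$. The bulk contributes nothing to $\langle\theta,\mathsf AF^\epsilon_j\rangle$, since $\oint m_\pm^q\,dm=0$. Writing $\Omega_j>0$ for the total cluster weights, we obtain the exact identity
$$\big\langle\theta,\mathsf A(F^\epsilon_1-F^\epsilon_2)\big\rangle=\epsilon\Big(\frac{T_1}{\Omega_1}-\frac{T_2}{\Omega_2}\Big),\qquad T_j=\frac1{2\pi}\int_{\mathbb T}W_j(\alpha)\,\langle\theta,\mathsf Ax(\alpha)\rangle\,d\alpha .\tag{11}$$
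At a fixed point, the left-hand side is $D\langle\theta,\mathsf A\theta\rangle=0$.

At $\mu^\star$, put $C=2+\kappa^2+\beta^2\lambda^2+\xi^2$. The squared distances from $x(\alpha)$ to the two centroids are
$$d_1(\alpha)=C-(2\kappa+4\beta\lambda\sin\alpha)\cos\alpha,\qquad d_2(\alpha)=C+(2\kappa-4\beta\lambda\sin\alpha)\cos\alpha .$$
In both cases below, $W_2(\alpha+\pi)=W_1(\alpha)$ at $\mu^\star$. Hence
$$T_2=-T_1=\frac1{2\pi}\int_0^{\pi/2}\big(W_1(\alpha)-W_1(-\alpha)\big)\sin\alpha\,d\alpha .\tag{12}$$

Suppose that (12) is non-zero. By rotation invariance and continuity, $T_1$ and $T_2$ have opposite signs on a small enough set $K$ from L.7. Then (11) excludes fixed points in $K$. For small $\epsilon>0$ we also have $F^\epsilon(K)\subset\operatorname{int}K$, so $K$ is a trap.

**Case 3: $q>0$ and $\varphi$ is not constant.**

Take $\xi=0$, scale the construction by $L$, and give the probe a height $R_0>0$. At $\mu^\star$, in units of $L$ and for $|\alpha|<\pi/2$,
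$$W_1(\alpha)=(4\kappa\cos\alpha)^q\,\varphi\big(R_0+L^2d_1(\alpha)\big).$$
Suppose that (12) vanishes for all $L,R_0>0$. By integration in $R_0$, it also vanishes when $\varphi$ is replaced by $\tilde\varphi(x)=\int_x^{x+\delta}\varphi$.

Choose $R_0,\delta>0$ with $\varphi(R_0+\delta)\ne\varphi(R_0)$. Then $\tilde\varphi$ is strictly monotone near $R_0$. Since $d_1(\alpha)<d_1(-\alpha)$ on $(0,\pi/2)$, the integrand of (12) for $\tilde\varphi$ has a strict constant sign when $L$ is small. This is a contradiction.

Some $L$ and $R_0$ therefore give a trap with two centroids. Place the bulk at a large height $R$ and divide its mass by $\varphi(R)$. By A.2, the true update approximates $F^\epsilon$ uniformly on the trap.

**Case 4: $q>0$, $\varphi$ is constant, and $k\ge3$.**

We may take $\varphi=1$, and all heights are zero. Add a unit atom at $(0,0,10)$ and let a third centroid range over a small closed ball around it. The two nearest centroids of every bulk point are still 1 and 2. For $\epsilon=0$, the product of $K$ with this ball is mapped into its interior. The atom is fixed by the rotations, so the argument based on (11) and (12) applies to this product.

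Choose $\xi$ with $100-20\xi=\kappa^2+\beta^2\lambda^2$. Every probe point is then at squared distance $2+(\xi-10)^2=C$ from the atom. For $|\alpha|<\pi/2$ we have $d_1<C<d_2$, so the rival of $x(\alpha)$ is the third centroid. Thus
$$W_1(\alpha)=(2\kappa+4\beta\lambda\sin\alpha)^q\cos^q\alpha .$$
The integrand in (12) is positive, and we obtain a trap with three centroids.

The measures in Cases 3 and 4 are regular, since $q>0$ and all cluster weights are positive. The four cases cover every pair $(w,k)$ outside (a) and (b). ∎

### Proof of Theorem 3

Here $q=0$, and $P_0$ is a probability density by L.3. Put $I=[\tau_{\min},2^\eta\tau_0]$.

**Step 1: a probe for all temperatures in $I$.** For a signed density $\nu$, let $B_\pm=\int m_\pm^2\,\nu\,dy$ and
$$Y_\nu=\int|m|\,\nabla z\;\nu\,dy=\tfrac12e^{-\sigma}\nabla(e^{2\sigma}B_+)+\tfrac12e^{\sigma}\nabla(e^{-2\sigma}B_-).$$
We combine three choices of $\nu$.

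- A point with $m>0$ contributes the form $e^{-\sigma}\sinh\sigma\;z\,dz$ to line integrals of $pY_\nu$. The coefficient varies with $\sigma$. The rectangle argument used for (10), followed by L.6(i), gives a compactly supported smooth density $Q_0$ and functions $\gamma,f$ such that $pY_{Q_0}$ satisfies (8).

- For $\nu\in\mathcal S_0$ all moments vanish, so $B_-=-B_+$. This gives $pY_\nu=\nabla(p^2B_+)$. By L.5 with $q=1$, the functions $\sinh(2\sigma)B_+$ are dense in $C^1$ of any band, and hence so are the functions $p^2B_+$. Choose $\nu=\rho_1$ with $p^2B_+$ close to $f$ in $C^1$ near the graph of $\gamma$.

- For $\nu=P_1$, L.3 gives $Y_\nu=0$.

For a large constant $\Lambda$, the density $Q_0+\rho_1+\Lambda P_1$ is positive. Let $Q$ be its restriction to a large disc. Then $\langle Y_Q,(1,\gamma')\rangle$ has no zero on the graph of $\gamma$.

Give $Q$ the height $R_0$. As $R_0\to\infty$, we have $R_0(e^{\tau s}-1)\to\tau(v-u)/2=\tau D|m|$. Therefore
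$$V_\tau:=R_0\int(e^{\tau s}-1)\,\nabla z\;Q\,dy\longrightarrow\tau D\,Y_Q ,$$
uniformly on the graph and for $\tau\in I$. Fix $R_0$ so large that every $V_\tau$ with $\tau\in I$ satisfies (8) with $f=0$.

**Step 2: a common trap.** Choose a compact set $Z$ of pairs $(y_1,y_2)$ with $\|y_1\|\ne\|y_2\|$ whose interior has $(P_0\otimes P_0)$-probability greater than $1-\delta$. After exchanging labels where necessary, their bisectors have $\sigma>0$. Choose a band $\mathcal B$ containing these bisectors and the graph of $\gamma$ in its interior. By L.6(ii), one $\rho\in\mathcal S_0$ makes all the fields $V_\tau+\nabla U_\rho$ circulate on $\mathcal B$.

Let $\Pi$ consist of two parts:

- the probe $\epsilon R_0Q$, at height $R_0$;
- the bulk $P_0+\epsilon(\rho-R_0Q)$, restricted to a disc and placed at a height $R>R_0$.

Choose $\epsilon$ small, then the disc large, then $R$ large. The bulk density is then positive on the disc. On the bulk, $s\to0$ uniformly as $R\to\infty$, so its weights tend to one. By (7), the limiting map has drift $V_\tau+\nabla U_\rho$.

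By L.4, $K_\epsilon$ is a trap for $H^\Pi$ at every $\tau\in I$. So is its union $K$ with its copy under the exchange of labels. Apply the construction in the proof of L.2 to $\Pi$ and $K$. Its estimates are uniform on the compact set $I$. For large $\ell$, every update with $\tau\in I$ maps $\widehat K_\ell$ into itself, with movement at least some $c>0$.

**Step 3: random initialization.** For small $\epsilon$, a large disc and large $\ell$, the following event has probability greater than $1-\delta$: both initial points come from the bulk, and their unperturbed planar parts form a pair in $Z$. We work on this event.

All but a fraction $2/\ell$ of the data points are lifted along axes different from those of the two initial points. For these points, the initial squared distances are those of $\Pi$ with every height raised by $R$, up to $o(1)$. The bulk weights can be made arbitrarily close to one, and the probe has bounded weights and mass $O(\epsilon)$.

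By L.3, the planar part of the first iterate is therefore $\iota(h(y_1,y_2))+O(\epsilon)$, which lies in $K$. Its second block is $O(\ell^{-1/2})$, as in L.2. Hence $\mu_1\in\widehat K_\ell$. The initial second blocks have norm close to $\sqrt R$, so $\Delta_0\ge\sqrt R/2$. The first step uses the temperature $\tau_1=\tau_0\in I$ when $n$ is large.

**Step 4: the temperature stays in $I$.** At these initial configurations and throughout $\widehat K_\ell$, each cluster contains a fraction of the data bounded below independently of $\epsilon$. In particular, no re-seeding occurs. Probe points make up a fraction $O(\epsilon)$ of each cluster, and bulk points have arbitrarily small $s$. Thus $S\le1/2$ at all these configurations.

Put $G_t=1-S_t+\varepsilon_0$, and suppose that $S_0,\dots,S_t\le1/2$. Any two of $G_0,\dots,G_t$ then differ by a factor of at most $2$. The maximum in (3) equals $1-G_t/G_{t-1}$, which is at most $\log(G_{t-1}/G_t)$. Hence
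$$\tau_{t+1}G_t^\eta\le\max\{\tau_tG_{t-1}^\eta,\ \tau_{\min}G_t^\eta\}.$$
Iterating gives $\tau_{t+1}G_t^\eta\le\tau_0\max_{t'\le t}G_{t'}^\eta$, and so $\tau_{t+1}\le2^\eta\tau_0$. Also $\tau_{t+1}\ge\tau_{\min}$, because the cap exceeds $\tau_{\min}$ for large $n$.

Thus $\tau_{t+1}\in I$, which gives $\mu_{t+1}\in\widehat K_\ell$ and $S_{t+1}\le1/2$. By induction, $\Delta_t\ge\min\{c,\sqrt R/2\}$ for all $t$.

Rescaling the data leaves all silhouettes and temperatures unchanged and multiplies every $\Delta_t$ by the same factor. A suitable factor gives $\Delta_t\ge\mathrm{tol}$ for all $t$. ∎
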